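# Square-Root Regret for Adversarial Team Bandits with Hidden Actions and Private Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Members of a team must often learn to act together without seeing one another's actions, from separate noisy measurements of a common loss. Regret guarantees for this model have so far assumed that the losses are stationary. We study losses chosen by an oblivious adversary. Here the team may have to change its plan many times, and the adversary decides which players, if any, can influence what the others observe. We present a learning rule for $m$ players with $N$ joint actions whose regret against the best joint action is $O(m^3N^{9/2}\sqrt T\log^6T)$. The players share a random string but have no communication channel. The rate in $T$ matches that of a centralized learner up to logarithmic factors, for any number of players. At random times the team elects a leader from among the players who can be heard, and commits to a strategy that overshoots the leader's most recent update. We prove that the election is unbiased, and that the overshoot cancels the lag caused by commitment.

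## 1 Introduction

A basic question in cooperative multi-agent learning is how much a team loses when its members must learn separately (Claus and Boutilier, 1998). Chang, Jafarnia-Jahromi and Jain (2021) formalized this question for bandits whose loss depends on the joint action. In the hardest of their models, a player sees neither the actions of her teammates nor their feedback. She receives only her own noisy sample of the team's loss. This model has been studied for several kinds of stationary reward (Parada et al., 2026; Feng et al., 2026; Nguyen et al., 2026).

With stationary losses the team has a fixed target, which it can find and then keep playing. With adversarial losses it must keep revising its strategy, and must do so in unison although its members have seen different data. The known adversarial results concern the collision model. There, Bubeck et al. (2020) obtained regret $\tilde O(T^{1-1/(2m)})$ without collision information, and Gan (2026) recently obtained $\tilde O(\sqrt T)$. Collisions give every player a known way to affect every other player's feedback. A general joint loss offers no such guarantee. To our knowledge, it has remained open whether $\tilde O(\sqrt T)$ regret is possible for adversarial joint losses with hidden actions and private feedback, even for two players.

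We show that it is possible for any number of players (Theorem 4.8). Our learning rule, *Overshooting With elected Leaders* (OWL), rests on three observations. First, whenever the choice of joint action matters, some player's action is statistically visible to everyone, and this suffices to reach agreement. Second, the players' private estimates have the same distribution, so the team may follow any one of them, provided the choice is independent of the estimates. Third, a strategy that is refreshed only rarely can track a moving target in expectation if each refresh overshoots by the right amount.

## 2 Background

There are $m\ge2$ players, each with a finite set of at least two actions. The set of joint actions is $\mathcal A$, and $N=|\mathcal A|$. Before play, an adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^{\mathcal A}$. In round $t$ the players simultaneously choose the coordinates of $a_t\in\mathcal A$, and player $i$ observes only $y^i_t=Y^i_t(a_t)$. The tables $(Y_t^i(a))_{i,a}$ have entries in $[0,1]$ with $\mathbb E Y^i_t(a)=\ell_t(a)$. They are independent across rounds, with arbitrary dependence within a round. The main case is that of noise independent across players.

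The players know $T$, the action sets and their own indices. They share a random string that is independent of the losses and the tables. The team's regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\ell_t(a_t)-\min_{a\in\mathcal A}\sum_{t=1}^T\ell_t(a).$$

Each player can privately replace an observation $y$ by a Bernoulli$(y)$ bit, so we assume that the tables are binary. Padding with zero losses, we assume $T=2^L$. For a large universal constant $C_0$, set
$$S=2L+2,\quad \beta=C_0SN^2\sqrt{NL},\quad R=10mL,\quad G=6(mR+1),$$
$$B=G+L+2,\quad D=B+10,\quad \theta_k=(L+2-k)D,\quad \Theta=(L+3)D,$$
$$Z=m\beta\Theta,\quad H=4Z\sqrt{mL},\quad M=\frac1{2000L^{3/2}\sqrt T},\quad \eta=\frac M{4Z}.$$
Our bound is trivial when it exceeds $T$, so we may assume $N\le T$, $L\ge7$ and $\eta\ge1/T$.

### 2.1 Contrast and Calm Intervals

An *edge* is an ordered pair $E=(a^+,a^-)$ of joint actions that differ in one coordinate. The player who controls that coordinate *owns* the edge. There are $N_E\le N^2$ edges.

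**Definition 2.1 (Contrast).** The contrast of an interval of rounds $K$ is
$$g(K)=\max_{(a^+,a^-)}\ \max_{K'\subseteq K}\frac{\big|\sum_{t\in K'}(\ell_t(a^+)-\ell_t(a^-))\big|}{\beta\sqrt{|K'|}},$$
where the maxima are over edges and nonempty subintervals, and $g(\emptyset)=0$.

Contrast is monotone, subadditive over adjacent intervals, and at most $1$ on a single round. Any two joint actions are joined by at most $m$ edges. Hence, if $g(K)\le\Theta$ and the entries of $v\in\mathbb R^{\mathcal A}$ sum to zero, then
$$\Big|\sum_{t\in K}\langle v,\ell_t\rangle\Big|\le Z\|v\|_1\sqrt{|K|}.\tag{1}$$

A *window* of level $k$ is a dyadic interval $I=[s_I,f_I]$ of length $2^k$. Whenever $I$ is a window of level $k<L$, we write $J$ for its parent.

**Definition 2.2 (Loud and calm).** A window of level $k$ is *loud* if its contrast is at least $\theta_k-3$. An interval is *calm* if its contrast is at most $\Theta$ and it meets at most three loud windows of each level.

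Subintervals of calm intervals are calm. For $0\le k\le L$,
$$|K|\le2^{k+1}\ \text{ and }\ g(K)\le\theta_k+D-4\quad\Longrightarrow\quad K\text{ is calm}.\tag{2}$$
Indeed, such a $K$ contains no loud window of level below $k$, and meets at most three windows of each other level. Taking $k=L$, every interval of contrast at most $3D-4$ is calm.

The next lemma is a discrete form of Young's (1936) inequality at the critical exponent.

**Lemma 2.3.** Let $K$ be an interval with first round $s$ and $g(K)\le\Theta$. Let $(v_t)_{t\in K}$ be zero-sum vectors with $v_s=0$ and $\|v_t-v_{t'}\|_1\le c\sqrt{|t-t'|}$. Then $|\sum_{t\in K}\langle v_t,\ell_t\rangle|\le cZL|K|$.

*Proof.* Let $t_j$ be $t$ rounded down to $s+2^j\mathbb Z$, so that $v_t=\sum_{j<L}(v_{t_j}-v_{t_{j+1}})$. The $j$th term is constant on blocks of length at most $2^j$ and has norm at most $c2^{j/2}$. It vanishes on the first block and every second block after it, so it is nonzero on at most $|K|/2^j$ blocks. Apply (1) to each block. ∎

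### 2.2 A Centralized Update

We build on a Prod-style approximation of log-barrier mirror descent, following Zimmert and Marinov (2024).

For positive distributions let $\delta(p,q)=\|\ln p-\ln q\|_\infty$. The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, so $\|p-q\|_1\le\delta(p,q)$. Let $[p]$ be obtained by rounding each $\ln p(a)$ down to a multiple of $T^{-2}$ and renormalizing, so that $\delta(p,[p])\le T^{-2}$. The set $\mathcal P=\{[p]:\min_ap(a)\ge e^{-T}\}$ has size $T^{O(N)}$.

In each round the shared string supplies, independently, a label $\sigma_t$ that equals $0$ with probability $1/2$, a uniform $A_t\in\mathcal A$ and a uniform $U_t\in[0,1]$. If $\sigma_t=0$ and $U_t\le p(A_t)/4$, define $\Psi^i_t(p)=[p']$, where
$$p'(a)=p(a)(1-\eta\xi(a)),\qquad \xi(a)=Y^i_t(A_t)\Big(\mathbf 1\{a=A_t\}-\frac{p(a)p(A_t)}{\|p\|_2^2}\Big).$$
Otherwise set $\xi=0$ and $\Psi^i_t(p)=p'=p$. In both cases $p'$ is a distribution and $|\xi(a)|\le1$.

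A *run* is a sequence of states obtained by applying one player's maps in consecutive rounds. Each step moves the state by at most $1/4$ in $\delta$. So all states reached from the uniform distribution within $T$ steps lie in $\mathcal P$ and have entries at least $2e^{-T}$.

Put $\kappa=1/(8N)$ and $\phi_a(p)=p(a)(\mathbf 1_a-p^2/\|p\|_2^2)$, with $p^2$ taken entrywise. An update with $A_t=a$ has probability $\kappa p(a)$, which gives
$$\mathbb E\xi(a)=\kappa\langle\phi_a(p),\ell_t\rangle,\qquad \mathbb E\xi(a)^2\le\kappa\Big(p(a)+\frac{p(a)^2\|p\|_3^3}{\|p\|_2^4}\Big)\le2\kappa p(a).\tag{3}$$

**Lemma 2.4.** Let $q_1$ be uniform and $q_{t+1}=\Psi^1_t(q_t)$. For every $a^*\in\mathcal A$,
$$\mathbb E\sum_t\langle q_t,\ell_t\rangle-\sum_t\ell_t(a^*)\le\frac{N\ln T+9}{\eta\kappa}+4\eta T+N.$$

*Proof.* Let $p^*=(1-N/T)\mathbf 1_{a^*}+\mathbf 1/T$ and $\Phi(p)=\sum_a(p^*(a)/p(a)+\ln p(a))$. Then $\Phi(q_1)\le N$, and $\Phi\ge N-N\ln T$ everywhere. For $|x|\le1/2$ we have $1/(1-x)\le1+x+2x^2$ and $\ln(1-x)\le-x$. With (3), this gives
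$$\mathbb E\Phi(p')-\Phi(p)\le\eta\kappa\langle p^*-p,\ell_t\rangle+4\eta^2\kappa .$$
The same bounds give $\mathbb E[1/p'(a)]\le1/p(a)+1$. Along the run, therefore, $\mathbb E[1/p'(a)]\le e^{1/T}(N+T)\le4T$. Rounding thus adds at most $2T^{-2}\cdot4T+NT^{-2}\le9/T$ to $\mathbb E\Phi$ per round. Sum over $t$, and note that the total loss of $p^*$ exceeds that of $a^*$ by at most $N$. ∎

**Lemma 2.5.** With probability at least $1-T^{-3}$, every run started in $\mathcal P$ moves by at most $M\sqrt{|K|}$ in $\delta$ across every interval $K$ with $g(K)\le\Theta$.

*Proof.* Apply Azuma's inequality with a union bound over players, starting states, starting rounds, actions and intervals. With the stated probability, every sum $\sum_{t\in K}\xi_t(a)$ is within $\beta\sqrt{|K|}$ of $\kappa\sum_{t\in K}\langle\phi_a(p_t),\ell_t\rangle$.

The vector $\phi_a(p)$ is zero-sum, with $\|\phi_a(p)\|_1\le2$ and $\|\phi_a(p)-\phi_a(q)\|_1\le4\delta(p,q)$. We use induction on $n=|K|$. The induction hypothesis, (1) and Lemma 2.3 give
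$$\Big|\sum_{t\in K}\langle\phi_a(p_t),\ell_t\rangle\Big|\le2Z\sqrt n+4MZLn\le6Z\sqrt n.$$
Each step changes $\ln p(a)$ by $-\eta\xi(a)$, up to an error of $\eta^2+T^{-2}\le2\eta^2$. The total change is at most $\eta(\beta+6\kappa Z)\sqrt n+2\eta^2n\le4\eta Z\sqrt n=M\sqrt n$. ∎

### 2.3 Limitations of Independent Updates

If every player follows her own run, the runs drift apart and the players miscoordinate. They can signal through their actions, but a signal that takes $n$ rounds to detect may cost about $\sqrt n$. A $\sqrt T$ budget therefore pays for agreement in only a fraction $\pi\approx\sqrt{n/T}$ of the windows of length $n$. In between, the common strategy falls behind.

Overshooting repairs this. Suppose that the common strategy has mean $p$, and that the target moves to $p+\Delta$. If with probability $\pi$ the team jumps to $p+\Delta/\pi$, the new mean is exactly $p+\Delta$. We apply this identity at all time scales at once, because the adversary controls the speed of signalling.

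## 3 Learning with Overshooting Commitments

### 3.1 Commitments and Probes

Each player holds a *commitment* $(\tau,P,r)$, consisting of a timestamp, an *anchor* $P\in\mathcal P$ and a strategy $r\in\mathcal P$. Initially $\tau=0$ and both distributions are uniform. Her *estimate* $p^i_t$ is obtained by applying her updates for rounds $\tau+1,\dots,t-1$ to the anchor she holds in round $t$. In these updates she uses her stored observations $y^i$ in place of $Y^i(A)$.

The pair $(A_t,U_t)$ is the first in a shared sequence of i.i.d. pairs for round $t$. A player's *default action* is her coordinate of $A$ in the first pair $(A,U)$ with $U\le r(A)$. This is correlated sampling (Kleinberg and Tardos, 2002). If all players hold $r$, the default joint action has law $r$.

A nonzero label $\sigma_t$ is uniform over $S$ *channels*. These are a *test* channel, a *gauge* channel, and two *talk* channels for each level below $L$, one for left children and one for right children. The shared string also supplies a uniform edge $E_t=(a_t^+,a_t^-)$, a uniform sign $\chi_t$, and a uniform sign $c_t(x)$ for every possible message $x$. All these variables are independent.

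A player takes her default action unless $\sigma_t\ne0$ and she is *awake*, as defined below. In that case she plays her coordinate of $a_t^{\chi_t}$. There is one exception: if she owns $E_t$ and is *sending* message $x$ on channel $\sigma_t$, she uses $c_t(x)$ in place of $\chi_t$.

Player $i$'s *reading* of a sign sequence $c$ on channel $\sigma$ over an interval $K$ is
$$\max_E\ \max_{K'\subseteq K}\ \frac{4SN_E}{\beta\sqrt{|K'|}}\Big|\sum_{t\in K'}\mathbf 1\{\sigma_t=\sigma,\ E_t=E\}\,c_t\,y^i_t\Big|.\tag{4}$$
Test and gauge readings use $c=\chi$. When everyone is awake and the owner of $E=(a^+,a^-)$ follows $c$, the summand has mean $(\ell_t(a^+)-\ell_t(a^-))/(4SN_E)$. Readings therefore estimate contrast. They are monotone in $K$.

### 3.2 Electing a Leader

The shared string *flags* each window $I$ of level below $L$ independently, with probability $\pi_I=\sqrt{|I|/T}$. It also gives an independent uniform priority order on the players for each window and each stage $n\le R$.

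> **Algorithm 1 (OWL).** Player $i$ does the following for each flagged window $I$, of level $k$ and with parent $J$. Decisions are made at the ends of rounds, with adoption before entry.
>
> **1. Watches.** She is awake whenever one of her *watches* is open. She keeps a first watch during $J$ and a second during $[s_I,f_J]$. Let $u_i$ be her gauge reading over $J$, and $u_i(n)$ her gauge reading over the $n$ rounds after $J$. If $u_i>B+2$, she keeps a third watch from round $f_J+1$, of length
> $$\min\Big\{\big\lceil2^{u_i-B-2}\big\rceil,\ \min_{n\ge1}\big\lceil n\,2^{\max(B-u_i(n),0)}\big\rceil\Big\}.\tag{5}$$
> *Safety rule:* let $z_t=1$ if $\sigma_t\neq0$ and $z_t=-1$ otherwise. She closes a watch early if $|\sum_{t\in K}z_ty^i_t|>H\sqrt{|K|}$, where $K$ is the interval it has covered so far.
>
> **2. Entry.** She enters the election after the first round $\tau\le f_J$ at which her gauge reading over $[s_I,\tau]$ is at least $\theta_k+3$. If there is none, she enters after round $\tau=f_J$, provided $u_i>B+2$. On entering, she stops sending for any earlier window on the same talk channel.
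>
> **3. Proposal.** If her gauge reading over $[s_J,\tau]$ is below $\theta_{k+1}-2$, her proposal is *null*. Otherwise it is
> $$\big(\tau,\ P,\ [P+\omega\Delta/\pi_I]\big),\qquad P=p^i_{\tau+1}.$$
> Here $\omega=1$ if $\tau\ge f_I$, her test reading over $I$ is at most $\theta_k$, and her test reading over $[s_J,\tau]$ exceeds $\theta_{k+1}$. Otherwise $\omega=0$. The increment $\Delta$ is the change across $I$ of her run started from $p^i_{s_I}$. If $P+\omega\Delta/\pi_I\ge P/2$ fails in some coordinate, she proposes $(\tau,P,P)$.
>
> **4. Election.** Her *payload* is initially her proposal. In stage $n=1,\dots,R+1$ she sends, on the talk channel of $I$, the message consisting of the *header* $(I,i,n)$ and her payload. Any player *hears* a message once her reading of its signs, from round $s_I$ on, reaches $2$. The sender *completes* the stage once her own reading reaches $4$. On completing stage $n\le R$, she takes the payload of the highest-priority sender among the stage-$n$ messages she has heard, and moves to the next stage. Messages of stage $R+1$ are *final*.
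>
> **5. Adoption.** When she first hears a final message for $I$, she adopts its payload as her commitment if it is not null and is later than her current one. Commitments are ordered by timestamp, with ties broken by a fixed order on windows.

The $n$th term in (5) is at least $n$, so the rule can be applied online. Its purpose is to make players with nearly equal readings leave within a constant factor of the same time. With a sharp threshold, one player could be left probing alone until the horizon.

## 4 Regret Analysis

### 4.1 An Ideal Process

We first remove the dependence of the signalling on the payloads.

**Lemma 4.1.** Up to total variation distance $T^{-3}$, the play has the same law as in the following *header model*.

- Awake players always use the sign $\chi_t$.
- Each header $h$ has a single sequence of independent signs $c_t(h)$. The sign is overwritten by $\chi_t$ when the owner of $E_t$ is sending $h$ on channel $\sigma_t$.
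- A header can be heard only once its sending has begun. Its payload is then handed to the listener.

*Proof.* Modify OWL by forbidding players to hear messages whose sending has not begun. In the modified process, the signs of a message affect nothing until it is first sent. There are $T^{O(N)}$ messages. By Hoeffding's inequality and a union bound, with probability at least $1-T^{-3}$ no message has a reading of $2$ or more before it is first sent. On this event the modification changes nothing.

Each header is sent with at most one payload, and the signs of that message are fresh when first inspected. We may therefore index the signs by headers. Finally, in a talk round in which the owner is sending $h$, the sign $\chi_t$ is otherwise unused. It can therefore serve as $c_t(h)$. ∎

From now on we work in the header model. For every window, flagged or not, define the *ideal* readings, entry times and election as those that would occur if all players were always awake and never abandoned that election. Ideal readings use $Y^i_t(a_t^{\chi_t})$ in place of $y^i_t$. The timing of an ideal election does not depend on flags, payloads or priorities. We use the following notation.

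- The election *finishes* at the first round $d_I$ in which a player completes stage $R+1$. If this never happens, $d_I=T$.
- The *leader* $\lambda_I$ is the player from whom the payload of the first final message originated, with ties broken by index. If there is no final message, $\lambda_I=1$.
- The window $I$ is *active* if the leader's ideal gauge reading over $J$ is at least $\theta_{k+1}-2$. Her ideal entry time is then the timestamp $\tau_I$. We have $s_I\le\tau_I\le d_I$, and final messages are heard only after round $\tau_I$.
- We set $\omega^i_I=1$ if player $i$'s ideal test readings are at most $\theta_k$ over $I$ and above $\theta_{k+1}$ over $J$. Otherwise $\omega_I^i=0$.

In the *ideal process*, players use the true maps $\Psi^i_t$. Each flagged active window $I$, with leader $\lambda=\lambda_I$, issues the commitment $(\tau_I,P_I,r_I)$ given by
$$P_I=p^{\lambda}_{\tau_I+1},\qquad r_I=P_I+\omega^{\lambda}_I\Delta^{\lambda}_I/\pi_I,\tag{6}$$
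where $\Delta^\lambda_I$ is the leader's increment across $I$. Each player applies the adoption rule to this commitment when she first hears a final message in the ideal election.

Let $\mathcal E_1$ be the event that the following all hold.

1. Every sum in an ideal reading (4), multiplied by $4SN_E$, is within $\beta\sqrt{|K'|}$ of the sum of its conditional means.
2. The conclusion of Lemma 2.5 holds.
3. In every ideal election that produces a final message, there is a stage $n\le R$ in which the first player to complete the stage (with ties broken by index) has top priority.

The first condition follows from Azuma's inequality and a union bound. The third fails for a given window with probability at most $(1-1/m)^R\le e^{-10L}$, because timing is independent of priorities. So $\mathcal E_1$ is independent of the flags and has probability $1-O(T^{-3})$.

On $\mathcal E_1$, ideal test and gauge readings are within $1$ of the contrast. Also, any two players' ideal readings of a header differ by at most $2$, since the conditional means do not depend on the listener.

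If $g(J)>B+1$, let $w(J)$ be the least $n$ with $g([f_J+1,f_J+n])\ge B+1$, or $T-f_J$ if there is none. Otherwise let $w(J)=0$. The round $f_J+w(J)$ comes no later than the end of the next window of the same level with contrast above $B+1$. Hence the $w(J)$ sum to at most $T$ on each level.

**Lemma 4.2.** On $\mathcal E_1$, the following hold for the ideal election of every window $I$ with a loud parent. These windows include all active ones.

(a) Every player enters, at a time $\tau$ with $g([s_I,\tau])\le\theta_k+5$.

(b) All final messages carry the leader's proposal. If the election finishes, everyone has heard one by the end of round $d_I$.

(c) If an interval $K$ starts after all players have entered and ends before $d_I$, then $g(K)<G$.

(d) The intervals $[s_I,\min(d_I,f_J)]$ and $[f_J+1,d_I]$ are calm, and $d_I-f_J\le w(J)$.

Moreover, a calm interval meets $[s_I,d_I]$ for at most $8L$ such windows $I$.

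*Proof.* (a) Each ideal $u_i$ is at least $\theta_{k+1}-4>B+2$, so everyone enters by $f_J$. Everyone has also entered by the first round $t$ with $g([s_I,t])\ge\theta_k+4$, and one round adds at most $1$ to the contrast.

(b) When a sender reads $4$, everyone reads at least $2$. In the stage given by the third condition of $\mathcal E_1$, every player who completes the stage therefore takes the same payload. All later payloads are copies of it.

(c) Cut $K$ after each round in which some player completes a stage. This gives at most $mR+1$ pieces, in each of which every player sends a fixed header. Suppose a piece without its last round had contrast at least $5$. The owner of the maximizing edge would then read at least $4$ and complete her stage earlier. So each piece has contrast below $6$, and $g(K)<G$.

(d) By (a) and (c), the two intervals have contrast at most $\theta_k+G+6$ and $G+1$. They are calm by (2). The bound on $d_I-f_J$ follows from (c) and $B+1\ge G$.

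Finally, by (c), $d_I$ is no later than the end of the next loud window on the level of $J$. So if $[s_I,d_I]$ meets a calm interval $K$, then either $J$ meets $K$ or $J$ is the last loud window of its level to end before $K$. This leaves at most four parents on each of $L$ levels, each with two children. ∎

On $\mathcal E_1$, let $\mathcal W$ be the set of maximal windows on which player 1's ideal test reading is at most the threshold $\theta_k$ of their level. Single rounds pass this test, and so do subwindows of a window that passes. Thus $\mathcal W$ partitions $[1,T]$, and a window of level below $L$ belongs to $\mathcal W$ exactly when $\omega^1_I=1$.

Such a window has $g(J)>\theta_{k+1}-1$, so it is active. It also has $g(I)\le\theta_k+1$, so $\tau_I\ge f_I$. If $\mathcal W$ consists of $[1,T]$ alone, we give that window the timestamp $T$ and place it last in the order.

For $I\in\mathcal W$, call $[s_I,\tau_I]$ its *reporting interval*. It contains $I$, has length at most $2|I|$, and is calm by (2). A round lies in at most two reporting intervals of each level. Hence, for all $t$ and $k$,
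$$\sum_{I\in\mathcal W:\ t\in[s_I,\tau_I],\ |I|\le2^k}\sqrt{|I|}\le7\cdot2^{k/2}.\tag{7}$$

**Lemma 4.3.** Fix all randomness except the flags, so that $\mathcal E_1$ holds. With probability $1-O(T^{-3})$, the following event $\mathcal E_2$ holds.

(a) $X:=\sum_{I\text{ flagged}}\big(\sqrt{|J|}+\sqrt{w(J)}\big)\le30L\sqrt T$.

(b) If no flagged active window has its timestamp in $[s,t-1]$, then the windows of $\mathcal W$ that meet $[s,t]$ satisfy $\sum\sqrt{|I|}\le11L\sqrt T$.

*Proof.* We have $\mathbb EX\le T^{-1/2}\sum_I(2|I|+w(J)/2)\le3L\sqrt T$. The summands of $X$ are independent and at most $2\sqrt T$, so a Chernoff bound gives (a).

For (b), the windows with $\tau_I\ge t$ contribute at most $7\sqrt T$ by (7). The others have timestamps in $[s,t-1]$. If they contribute more than $10L\sqrt T$, the probability that none is flagged is at most $e^{-10L}$. Take a union bound over $s$ and $t$. ∎

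### 4.2 The Team Follows the Ideal Process

Call a round *settled* if it lies in no interval $[s_I,d_I]$ with $I$ flagged and active. In a settled round of the ideal process, all players hold the last commitment issued before it. By Lemma 4.2(d), the unsettled rounds can be partitioned into calm intervals $K$ with $\sum\sqrt{|K|}\le X$.

The next lemma ensures that a player knows the joint action whenever she updates, even while the team disagrees.

**Lemma 4.4.** On $\mathcal E_1\cap\mathcal E_2$, the ideal process has the following properties.

(a) $r_I\ge P_I/2$ for every flagged active $I$.

(b) Suppose that $\Psi_t^i$ is applied to a state $p$, in computing an estimate or an increment with $\omega^i_I=1$. Then $p\le4[r]$ for every strategy $r$ held in round $t$.

*Proof.* Fix a calm interval $[s,t]$. Let $t_0$ be the last settled round not after $s$, or $1$ if there is none. All players hold the same timestamp $\tau$ and anchor $P$ in round $t_0$.

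Call a sequence of states a *relay* if it starts from $P$ in round $\tau+1$, applies one map $\Psi^i$ in each round, and changes the player $i$ only at timestamps of active windows. Any other anchor held from round $t_0$ on has timestamp at least $t_0$. By induction on timestamps, all these anchors lie on relays. So do the runs started from them, including the runs that define increments starting at or after $t_0$.

A calm interval of length $n$ contains at most $8L$ timestamps. By Lemma 2.5 and the Cauchy–Schwarz inequality, a relay moves by at most $3M\sqrt{Ln}$ within it. Now cover $[\tau+1,t_0]$ using Lemma 4.3(b), cover $[t_0+1,s]$ by the unsettled intervals, and add $[s,t]$. This partitions $[\tau+1,t]$ into calm intervals with $\sum\sqrt{|K|}\le42L\sqrt T$. Until the end of round $t$, every relay therefore stays within $126ML^{3/2}\sqrt T<0.1$ of $P$. Any two of these states agree entrywise to within a factor $e^{0.2}$.

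For (a), take $[s,t]=[s_I,\tau_I]$. If $\omega^\lambda_I=1$, then $I$ is calm, and Lemma 2.5 gives $|\Delta_I^\lambda|\le2M\sqrt{|I|}\,p^\lambda_{s_I}$ entrywise. Hence $|\Delta^\lambda_I|/\pi_I\le2e^{0.2}M\sqrt T\,P_I\le P_I/2$.

For (b), take $s=t$ for an estimate and $s=s_I$ for an increment. If $r$ is held with anchor $P'$, then (a) gives $p\le e^{0.2}P'\le3e^{0.2}[r]\le4[r]$. ∎

We now return to the actual play. Given the past and the flags, let $\nu_t$ be the law of the default joint action. Let $\mu_t$ be the law of the joint action given also that $\sigma_t\ne0$. The conditional expected loss in round $t$ is $\langle\nu_t,\ell_t\rangle+\gamma_t$, where
$$\gamma_t=\tfrac12\langle\mu_t-\nu_t,\ell_t\rangle=\mathbb E[z_ty^i_t\mid\text{past, flags}].$$
Let $\mathcal E_3$ be the event that $|\sum_{t\in K}(z_ty^i_t-\gamma_t)|\le\beta\sqrt{|K|}$ for all players and intervals. By Azuma's inequality, it has probability at least $1-T^{-3}$. Put $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$.

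**Lemma 4.5.** On $\mathcal E$, every player always holds her ideal commitment, with its strategy $r$ rounded to $[r]$. Every third watch lasts at most $4w(J)$ rounds.

*Proof.* Assume inductively that the commitments held so far are the ideal ones. We check the decisions made up to the end of the current round.

*Safety rule.* Suppose a watch has covered a calm interval $K$ with all players awake. On $K$, the law $\mu_t$ is constant. The law $\nu_t$ changes only at adoptions, of which there are at most $8mL$ by Lemma 4.2. By (1) and Cauchy–Schwarz, $|\sum_K\gamma_t|\le3Z\sqrt{mL|K|}$. On $\mathcal E_3$, the safety rule therefore does not close the watch.

*Readings.* By (2), the first watch consequently stays open for all players until its contrast reaches $\theta_{k+1}+2$ or $J$ ends. The second stays open until its contrast reaches $\theta_k+4$ or $J$ ends. Until then, the corresponding actual and ideal readings coincide. Afterwards both have passed every threshold used in steps 2 and 3. So the entry times and the outcomes of all these comparisons are the ideal ones.

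If a player enters at $\tau<f_J$, then $g([s_I,\tau])\ge\theta_k+2$. Her test and gauge readings over $[s_J,\tau]$ then already exceed $\theta_{k+1}$. If also $\tau<f_I$, her ideal test reading over $I$ exceeds $\theta_k$. In all cases, therefore, she uses $\omega=\omega^i_I$, and she proposes null exactly when her ideal gauge reading over $J$ is below $\theta_{k+1}-2$.

*Elections.* If $J$ is not loud, all proposals are null and nothing is adopted. Suppose that $J$ is loud. By Lemma 4.2(d), the second watch stays open through round $\min(d_I,f_J)$.

All players open the third watch, with $u_i\ge\theta_{k+1}-4\ge B+2+L$. Before $d_I$, Lemma 4.2(c) gives $u_i(n)\le G+1<B-L$, so the terms of (5) seen so far are all at least $T$. By Lemma 4.2(d), the safety rule does not intervene either. So everyone is awake throughout $[s_I,d_I]$.

A player who enters a later election on the same channel has by then seen an interval after $J$ of contrast above $B+1$. By Lemma 4.2(c), this cannot happen before round $d_I$. The actual election thus equals the ideal one through round $d_I$. After that round, it causes no further adoptions.

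*Updates.* Consider an update from round $t$ that is needed for an estimate or for the leader's proposal. It is triggered only if $\sigma_t=0$ and $U_t\le p(A_t)/4$. By Lemma 4.4(b), every player then accepted the first pair, so $a_t=A_t$ and $y^i_t=Y^i_t(A_t)$. The update is therefore the ideal one. By Lemma 4.4(a), the leader does not use the fallback in step 3. This completes the induction.

*Length of the third watch.* If $g(J)\le B+1$, nobody opens it. If only some players open it, then every $u_i\le B+4$, and it lasts at most four rounds. Otherwise let $n_1$ be its shortest length among the players.

If $n_1\ge w(J)$, then after $w(J)$ rounds either the horizon is reached or everyone reads at least $B$. In both cases all the watches end.

If $n_1<w(J)$, the interval covered is calm, so the first watch to close did so because a term of (5) equals $n_1$. That term involves either $u_i(n)$ with $n\le n_1$, or a value $u_i<B+2+L$. In both cases all players' corresponding readings are ideal, and they differ by at most $2$. So every player has a term of (5) that is at most $4n_1$. ∎

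Let $\rho_t=r_I$ for the last flagged active window $I$ with $\tau_I<t$. If there is none, let $\rho_t$ be uniform.

**Lemma 4.6.** $\mathbb E\sum_t\ell_t(a_t)\le\mathbb E\sum_t\langle\rho_t,\ell_t\rangle+300HL\sqrt T+O(1)$.

*Proof.* Work on $\mathcal E$. By the safety rule and $\mathcal E_3$, the sum of $\gamma_t$ over any prefix of a watch of length $n$ is at most $2H\sqrt n$ in absolute value. Over any subinterval it is therefore at most $4H\sqrt n$. Also, $\gamma_t=0$ when nobody is awake. For each of the three watches of each flagged window, take the longest copy among the players. Partition their union into at most one subinterval per watch. Lemma 4.5 then gives $\sum_t\gamma_t\le8HX$.

In settled rounds, $\nu_t=[\rho_t]$. On a calm interval $K$, the vector $\nu_t-\rho_t$ changes at most $8(m+1)L$ times. So (1) gives $|\sum_K\langle\nu_t-\rho_t,\ell_t\rangle|\le2H\sqrt{|K|}$, and the unsettled rounds contribute at most $2HX$.

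Now use $X\le30L\sqrt T$. We always have $\|\rho_t\|_1\le1+2\sqrt T$, so the complement of $\mathcal E$ contributes $O(1)$. ∎

### 4.3 Overshooting Cancels the Lag

**Lemma 4.7.** For the run $(q_t)$ of Lemma 2.4, $\mathbb E\sum_t\langle\rho_t-q_t,\ell_t\rangle\le Z\sqrt{LT}+O(1)$.

*Proof.* We first show that the identity of the leader does not affect $\mathbb E\rho_t$. Condition on the flags, labels, edges, signs and priorities, and on the tables of the gauge and talk rounds. This fixes the active windows, their leaders and timestamps, and all ideal adoption times.

Each ideal estimate is now a composition of maps $\Psi_t^{i_t}$, one per round, for a fixed sequence of players $i_t$. These maps are independent across rounds. Their laws do not depend on $i_t$, because every $Y^i_t(a)$ is Bernoulli$(\ell_t(a))$. Hence $P_I$ has the conditional mean of $q_{\tau_I+1}$, and $\Delta^\lambda_I$ has that of $\Delta_I:=q_{f_I+1}-q_{s_I}$.

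The weights $\omega^i_I$ depend only on the tables of the test rounds. They are conditionally independent of the runs, and have the same law for all $i$. So $\mathbb E\rho_t=\mathbb E\rho^*_t$, where $\rho^*_t$ is defined with (6) replaced by
$$r^*_I=q_{\tau_I+1}+\omega^1_I\Delta_I/\pi_I .$$

Now instead fix all randomness except the flags, so that $\mathcal E_1$ holds. The complement of $\mathcal E_1$ contributes $O(1)$. Write $\mathbb E_F$ for expectation over the flags, and $\prec$ for the order on active windows. For active $I$, define
$$\bar r_I=q_1+\sum_{W\in\mathcal W,\ W\prec I}\Delta_W,\qquad b_I=q_{\tau_I+1}-\bar r_I .$$
Consider the process that starts at $q_1$ and jumps to $r^*_I-b_I=\bar r_I+\omega^1_I\Delta_I/\pi_I$ at each flagged active $I$. Its mean just before $I$ is $\bar r_I$. This follows by induction from the independence of the flags and the identity
$$(1-\pi_I)\bar r_I+\pi_I\big(\bar r_I+\omega^1_I\Delta_I/\pi_I\big)=\bar r_I+\omega_I^1\Delta_I .$$
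Let $I(t)$ be the last flagged active window with $\tau_I<t$, and set $b_{I(t)}=0$ if there is none. Since $\mathcal W$ partitions the rounds,
$$\mathbb E_F\rho^*_t-q_t=\mathbb E_F\,b_{I(t)}-\sum_{W\in\mathcal W:\ t\in[s_W,\tau_W]}\big(q_{\min(t,f_W+1)}-q_{s_W}\big).\tag{8}$$

Take the inner product of (8) with $\ell_t$ and sum over $t$. For the second term, apply Lemmas 2.3 and 2.5 on each reporting interval. Its contribution is at most $\sum_W2MZL|W|=2MZLT$.

For the first term, consider the interval of rounds on which $I(t)=I$. On $\mathcal E_2$, it contributes at most $11ZL\sqrt T\,\|b_I\|_1$, by Lemma 4.3(b) and (1). The vector $b_I$ is the sum of the increments made by round $\tau_I$ within windows $W\succeq I$. Hence
$$\|b_I\|_1\le M\sum_{W\in\mathcal W:\ \tau_I\in[s_W,\tau_W]}\sqrt{|W|}.$$
This is at most $1$ by (7), so the complement of $\mathcal E_2$ contributes $O(1)$. Since $I$ is flagged with probability $\sqrt{|I|/T}$, the first term contributes at most
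$$11ZLM\sum_{(I,W):\ \tau_I\in[s_W,\tau_W]}\sqrt{|I|\,|W|}+O(1).$$

By (7), the pairs with $|W|\le|I|$ add up to at most $7\sum_I|I|\le7LT$. Each reporting interval is calm and so contains at most $8L$ timestamps. The pairs with $|W|>|I|$ therefore add up to at most $8L\sum_W|W|=8LT$. In total we obtain $167MZL^2T+O(1)\le Z\sqrt{LT}+O(1)$. ∎

### 4.4 The Regret Bound

**Theorem 4.8.** For every sequence of losses and every feedback model of Section 2, OWL satisfies
$$\mathrm{Reg}=O\big(m^3N^{9/2}\sqrt T\log^6T\big).$$

*Proof.* Lemmas 4.1, 4.6, 4.7 and 2.4 give
$$\mathrm{Reg}\le\frac{8N(N\ln T+9)}{\eta}+4\eta T+N+Z\sqrt{LT}+300HL\sqrt T+O(1).$$
Since $1/\eta=8000ZL^{3/2}\sqrt T$, this is $O(N^2ZL^{5/2}\sqrt T)$. Finally, $Z=O(m^3N^{5/2}L^{7/2})$. ∎

**Corollary 4.9.** For any fixed number of players and fixed action sets, the minimax regret is $\sqrt T$ up to logarithmic factors.

*Proof.* With $\{0,1\}$-valued losses all players observe the same value, so a single bandit learner can simulate the team. Every $N$-armed bandit learner has regret at least $\frac1{20}\min(\sqrt{NT},T)$ on some such sequence (Auer et al., 2002, Theorem 5.1). ∎

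**Corollary 4.10.** If the noise is independent across players, the bound of Theorem 4.8 can be attained with $O(\log T)$ shared random bits.

*Proof.* We use the argument of Newman (1991). Fix the shared string. Rounding the losses to multiples of $1/(mT^2)$ changes the law of the binary feedback by at most $1/T$ in total variation, and so changes the regret by $O(1)$. There are at most $(mT^2+1)^{NT}$ rounded sequences.

Draw $O(NT^2\log T)$ shared strings independently. By Hoeffding's inequality and a union bound, with positive probability their average regret is within $\sqrt T$ of its mean on every rounded sequence. Fix such a list, and let the players share only a uniform index into it. ∎

## 5 Discussion

The adversary can delay agreement for as long as it likes, but only by making the joint actions nearly equivalent during the delay. It can also influence who leads. It cannot make that choice depend on the players' estimation errors, and Lemma 4.7 needs nothing more.

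OWL issues only $O(\sqrt T)$ commitments in expectation, since $\sum_I\pi_I=O(\sqrt T)$. This is consistent with the $\tilde\Omega(T^{2/3})$ lower bound for bandits with switching costs (Dekel et al., 2014). The commitments are mixed strategies, and the sampled joint action may still change in every round.

**Future work.** Our result is tight only in the exponent of $T$. The dependence on $N$ is far from the lower bound of $\sqrt N$, and the decoder searches over $T^{O(N)}$ messages. The proof also uses shared randomness and the obliviousness of the adversary in essential ways. We make no claim about the rates without these assumptions.

## 6 Related Work

**Team bandits with asymmetric information.** For i.i.d. rewards, hidden actions and private feedback, Chang et al. (2021) give an explore-then-commit method with nearly logarithmic instance-dependent regret. Chang and Lu (2023) obtain $O(\sqrt{T\log T})$ regret when actions are observed. Kao, Wei and Subramanian (2022) obtain near-optimal regret when a designated follower sees the leader's action. Later work treats Lipschitz, heavy-tailed and Bernoulli rewards (Parada et al., 2026; Feng et al., 2026; Nguyen et al., 2026). All of these results assume stationarity.

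**Collision models.** Signalling through actions is standard in multi-player bandits (Boursier and Perchet, 2019). The closest adversarial results are those of Bubeck et al. (2020) and Gan (2026). Gan's bound needs no shared randomness and is nearly optimal in the number of arms. In that model each player observes the reward of her own arm, and the players interact by a known rule. In ours the interaction is arbitrary and changes over time. Neither model contains the other.

**Lazy online learning.** Kalai and Vempala (2005) and Geulen et al. (2010) preserve the marginals of a full-information learner while rarely changing its action. We also preserve marginals, up to controlled errors. Our refresh times are independent of the learner's state, which allows successive refreshes to come from different players.

**Coding and consensus.** Our messages use shared random codes, as in the theory of arbitrarily varying channels (Blackwell et al., 1960). The election adapts the random-priority technique of Aspnes (2012) for shared-memory consensus against an oblivious scheduler. The graded exit rule (5) is in the spirit of the knowledge levels used for randomized coordinated attack (Varghese and Lynch, 1996).

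## 7 Conclusion

We have shown that a team with shared randomness, hidden actions and private noisy feedback can achieve $\tilde O(\sqrt T)$ regret against any sequence of joint losses fixed in advance. The guarantee needs no designated leader, and no assumption on how the players influence one another. For fixed action sets, decentralization in this model costs only logarithmic factors in the horizon.
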